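# A Variance–Gap Phase Transition for Reinforcement Learning with Linear Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variance-aware gap-dependent regret in episodic MDPs whose only known structure is that $Q^*$ is linear in $d$ features. Let $H$ be the horizon, let $\Delta$ bound the minimum gap from below, and let $\sigma^2$ bound the total variance still to come, conditioned on the current state. We show that learnability is governed by
$$\kappa=d\sigma^2/\Delta^2$$
and changes abruptly. For $\kappa\le 1/64$, a polynomial-time algorithm has regret $\tilde O(d^2H)$ with high probability, however many episodes are played. For $\kappa\ge10^4$ and $H\le d$, the optimal regret is
$$\Delta\cdot\exp\Big(\tilde\Theta\big(\min\{\sqrt{\kappa H},\,H\}\big)\Big).$$
At $H=d$, multiplying the variance by a constant therefore takes the regret from $\tilde O(d^3)$ to $2^{\Omega(\sqrt d)}$. Without a gap, even exponentially small variance leaves the problem exponentially hard. Small unconditional variance does not help either. The positive result extends to every function class of bounded eluder dimension.

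## 1 Introduction

In episodic reinforcement learning (RL), an agent plays $K$ episodes of length $H$ in an unknown Markov decision process (MDP) and is judged by its regret. Two properties are known to make an MDP easier than the worst case. One is a *gap* between optimal and suboptimal actions. The other is a small *variance* of the optimal value along trajectories.

Chen et al. (2025) studied these properties together in tabular MDPs. They showed that a gap-dependent bound must measure total variance *conditioned on the visited state*, because rare states can dominate the regret. They proposed function approximation as the next setting.

In tabular MDPs, variance and gap only affect polynomial factors. With function approximation they can affect whether learning is feasible. The most basic model is *linear realizability*: $Q^*$ is linear in known features, and nothing is assumed about the transitions. Deterministic problems of this kind are easy (Wen and Van Roy, 2013). Stochastic ones are exponentially hard (Weisz et al., 2021), even with a constant gap (Wang et al., 2021). Variance measures the distance between these two cases, so we ask:

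> ***How much variance can a gap compensate for, when only $Q^*$ is realizable?***

**Our contributions.** We locate the threshold up to a constant factor. For $H\le d$, we also find the exponent beyond it up to a logarithmic factor.

- **Below the threshold.** If $\sigma^2\le\Delta^2/(64d)$, an efficient algorithm has regret $\tilde O(d^2H)$ (Theorem 1). It needs no simulator, resets or Bellman completeness, and states need never repeat. Theorem 2 treats general function classes.
- **Above the threshold.** If $\sigma^2\ge10^4\Delta^2/d$ and $H\le d$, every algorithm has regret exponential in $\min\{\sqrt{\kappa H},H\}$ (Theorem 4). Theorem 3 attains this exponent up to a logarithmic factor.
- **Each ingredient is needed.** Small variance is insufficient if the gap is dropped or the variance is unconditional (Proposition 6). The separation of conditional from unconditional variance found by Chen et al. thus becomes exponential.

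**Technical novelty.** The return that follows the *last* uncertain action of an episode estimates $Q^*$, but selecting that action biases the estimate. A maximal inequality bounds the mean squared error by $2\sigma^2$, with no factor of $H$. Below the threshold, this suffices to shrink a confidence ellipsoid.

Above the threshold, we discard the regions where such returns are rarely observed and measure progress in a tensor power of the feature space.

The lower bound spreads its randomness over many steps. The variance then depends on *typical* inner products in a packing rather than the largest ones, which causes the jump.

**Paper overview.** Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 state the upper and lower bounds. The appendices contain full proofs.

## 2 Related works

**Gap-dependent and variance-dependent regret.** Tabular bounds involving both quantities appear in Simchowitz and Jamieson (2019), Dann et al. (2021), Chen et al. (2025) and Zhang et al. (2026a). For linear MDPs, gap-dependent bounds are given by He et al. (2021) and Zhang et al. (2026b), and variance-aware bounds by Zhao et al. (2026). Linear MDPs constrain the transitions and are polynomially learnable at every variance.

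**Upper bounds under realizability.** Wen and Van Roy (2013) treat deterministic systems, and our use of the last uncertain step descends from their analysis. The closest positive result is by Du et al. (2020). With deterministic transitions, they use the gap to turn rollouts into labels and tolerate approximation error of order $\Delta/\sqrt d$, up to logarithms. Our threshold has the same scale, with selection bias in place of approximation error.

Li et al. (2021) allow random transitions but require revisiting states. Du et al. (2019) and Wang et al. (2021) use a different "low variance" condition, which bounds the second moment of $V^*-V^\pi$ by its squared mean for every policy. It fails when a policy errs only at a rare state, even if $\sigma=0$. Wang et al. also give a bound for hypercontractive features.

**Lower bounds under realizability.** Weisz et al. (2021) and Wang et al. (2021) hide an optimal action among exponentially many nearly orthogonal vectors. Wang et al. make the last layer hard to reach by random termination. We use both devices. Their results do not locate a threshold in the variance.

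| Work | Assumptions besides linear $Q^*$ | Complexity |
|---|---|---|
| Wen and Van Roy (2013) | deterministic system | polynomial |
| Li et al. (2021) | gap, revisiting states | polynomial |
| Wang et al. (2021) | constant gap | $2^{\Omega(H\wedge d)}$ |
| **Theorem 1** | $\kappa\le1/64$ | regret $\tilde O(d^2H)$ |
| **Theorems 3 and 4** | $\kappa\ge10^4$, $H\le d$ | regret $\Delta\exp(\tilde\Theta(\sqrt{\kappa H}\wedge H))$ |

## 3 Preliminaries

**Notations.** Logarithms are natural. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\|u\|_\Lambda^2=u^\top\Lambda u$.

**MDPs and trajectories.** The state and action sets are finite but arbitrarily large, and $A$ is the number of actions. Each episode starts from a fixed unknown distribution. Rewards are nonnegative and sum to at most $H$ on every trajectory. A *pair* is a state and an action at a given step, $x=(h,s,a)$. An episode visits $x_1,\dots,x_H$, and $G_h=\sum_{t\ge h}r_t$ is its return from step $h$. All conditions below concern reachable states only.

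**Learning objective.** Before episode $k$, the learner selects a deterministic policy $\pi^k$, possibly at random. With $V_0^\pi$ the expected return of $\pi$,
$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_0^*-V_0^{\pi^k}\big).$$

**Gap quantities.** Let $\Delta(x)=V_h^*(s)-Q^*(x)$, and let $\Delta_{\min}$ be its smallest positive value. Optimal actions need not be unique.

**Variance quantities.** Let $\mathrm{Var}^*(x)$ be the variance of $r+V_{h+1}^*(s')$ given $x$.

**Definition 1 (Forward conditional total variance).**
$$\mathrm{Var}^{\to}=\max_{\pi,h,s}\ \mathbb E^\pi\Big[\sum_{t=h}^H\mathrm{Var}^*(x_t)\ \Big|\ s_h=s\Big].$$

The quantity $\mathrm{Var}^{\mathrm c}_{\max}$ of Chen et al. (2025) starts this sum at $t=1$. Their unconditional $\mathrm{Var}_{\max}$ also removes the conditioning. Hence
$$\mathrm{Var}_{\max}\le\mathrm{Var}^\to\le\mathrm{Var}^{\mathrm c}_{\max},$$
and all our upper bounds also hold under a bound on $\mathrm{Var}^{\mathrm c}_{\max}$.

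**Assumption 1.** $\Delta_{\min}\ge\Delta$ and $\mathrm{Var}^\to\le\sigma^2$.

**Assumption 2.** $Q^*(x)=\langle\phi(x),\theta^*\rangle$, where $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$ and $\|\theta^*\|\le B$.

The learner knows $\phi,B,\Delta,\sigma$. A model with one parameter vector per step is covered by concatenating the vectors. We take $d\ge2$, $\Delta\le B\wedge H$ and $\delta\le1/2$, and set
$$\kappa=d\sigma^2/\Delta^2,\qquad \iota=\log\frac{2dHB}{\Delta\delta}.$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\iota$.

## 4 Main Results

### 4.1 Algorithm Overview

Our algorithms run in *phases*. A phase fixes functions $\underline Q\le\overline Q$ and plays a deterministic policy that is greedy for $\overline Q$.

A pair is *flagged* if $\overline Q(x)-\underline Q(x)\ge\Delta$, and an episode is flagged if it visits such a pair. Let $\tau$ be the last flagged step, with $\tau=0$ if there is none. We call $G_\tau$ the *label* of $x_\tau$. A phase ends after $n$ flagged episodes, so the final phase may last forever.

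**Algorithm 1 (below the threshold).** Set $T=\lceil3d\log(16dB^2/\Delta^2)\rceil$, $n=\lceil96d\log(2T/\delta)\rceil$ and $F(\theta)=\|\theta\|^2/B^2$. Repeat:

1. Write the quadratic $F$ as $\min F+\|\theta-\hat\theta\|_\Lambda^2$. Put $w(x)=\|\phi(x)\|_{\Lambda^{-1}}$, $\overline Q=\langle\phi,\hat\theta\rangle+w$ and $\underline Q=\langle\phi,\hat\theta\rangle-w$.
2. Run a phase. In its $i$-th flagged episode, let $x^i=x_\tau$ and let $y^i$ be the label clipped to $[\underline Q(x^i),\overline Q(x^i)]$.
3. Update
$$F(\theta)\leftarrow\Big(1-\frac1{2d}\Big)F(\theta)+\frac2n\sum_{i=1}^n\frac{(\langle\phi(x^i),\theta\rangle-y^i)^2}{w(x^i)^2}.$$

Step 3 is a batched form of the bounding-ellipsoid update of Fogel and Huang (1982).

**Algorithm 2 (above the threshold).** Let $\varepsilon=\Delta/(64d)$. Let $\mathcal N$ be an $\varepsilon$-net inside the ball of radius $B$, with $|\mathcal N|\le(3B/\varepsilon)^d$. The parameters $L,\alpha,n_0,n$ are given in Appendix B.4. Start with $\Theta=\mathcal N$ and repeat:

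1. Run a phase with $\overline Q=\max_{\theta\in\Theta}\langle\phi,\theta\rangle+\varepsilon$ and $\underline Q=\min_{\theta\in\Theta}\langle\phi,\theta\rangle-\varepsilon$. Let $c_h$ count its episodes with $\tau\ge h$.
2. Take the first $h$ with $c_{h+1}\le(1-1/L)c_h$, and let $X$ be the set of all flagged pairs at step $h$. For $Y\subseteq X$, let $N(Y)$ count the episodes of the phase with $x_h\in Y$. Let $E_\theta(Y)$ count those that also have $\tau=h$ and $|G_h-\langle\phi(x_h),\theta\rangle|>\alpha$.
3. While there are $\theta,\theta'\in\Theta$ for which $Y=\{x\in X:|\langle\phi(x),\theta-\theta'\rangle|>2\alpha\}$ has $N(Y)\ge n_0$:
   - if $E_\theta(Y)\vee E_{\theta'}(Y)\ge N(Y)/(4L)$, delete from $\Theta$ one of $\theta,\theta'$ that attains this maximum;
   - otherwise, replace $X$ by $X\setminus Y$.

The loop resembles the iterative auditing used in multicalibration (Hébert-Johnson et al., 2018).

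### 4.2 Upper Bounds

Each bound holds with probability at least $1-\delta$, for all $K$ simultaneously.

**Theorem 1 (Below the threshold).** Under Assumptions 1 and 2 with $\kappa\le1/64$, Algorithm 1 has $\mathrm{Regret}(K)=O(d^2H\iota^2)$. It uses $\mathrm{poly}(d,H,A,\iota)$ arithmetic operations per episode.

For a class $\mathcal Q$ of $[0,H]$-valued functions, let $d_E$ be the greatest length of a sequence $x^1,x^2,\dots$ such that, for each $i$, some $f,f'\in\mathcal Q$ satisfy
$$\sum_{j<i}(f-f')(x^j)^2\le\Delta^2/4,\qquad |(f-f')(x^i)|>\Delta/2.$$
This is at most the eluder dimension at scale $\Delta/2$ (Russo and Van Roy, 2013).

**Theorem 2 (General function classes).** Suppose $Q^*\in\mathcal Q$ and Assumption 1 holds with $132\,d_E\sigma^2\le\Delta^2$. Then some algorithm has $\mathrm{Regret}(K)=O(H(d_E+1)\log(1/\delta))$.

**Theorem 3 (Above the threshold).** Suppose Assumptions 1 and 2 hold.

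(i) If $\kappa\ge1/64$ and $\kappa(H\vee d)\le10^{-10}d^2$, then Algorithm 2 has
$$\mathrm{Regret}(K)\le\mathrm{poly}(d,H,\iota)\exp\Big(O\big(\sqrt{\kappa H\log d}+\kappa\log d\big)\Big).$$

(ii) For every $\kappa$, a variant has $\mathrm{Regret}(K)\le\mathrm{poly}(\iota)\,(dH^2/\Delta)^{O(H)}$.

**Remark 1.** Taking $\delta=1/K$ gives expected regret polylogarithmic in $K$. The bounds do not depend on the number of states or actions, and Theorem 2 needs no covering number. Small $\sigma$ permits highly random transitions, since it only constrains their effect on $r+V^*$.

### 4.3 Proof Sketch

**Accuracy of labels.** Unflagged actions are optimal, so only flagged episodes cause regret. It also follows that $G_\tau-Q^*(x_\tau)$ is the tail of a martingale. Although $\tau$ is not a stopping time, the first flagged step is. Conditioning on that step, which may be very rare, bounds the mean squared error by $2\mathrm{Var}^\to$.

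**Shrinking an ellipsoid.** Relative to the width at a flagged pair, the mean squared error is $O(\sigma^2/\Delta^2)$. When this is below $1/(4d)$, each phase reduces the volume of a valid ellipsoid by a constant factor.

**Trading horizon against dimension.** At a cost of $e^{O(H/L)}$ episodes, we find a step at which a $1/L$ fraction of the flagged visits receive labels. Discarding poorly labelled regions forces the surviving parameters to agree within $O(\sigma\sqrt L)$ on all but an exponentially small fraction of what remains. This shrinks an ellipsoid in the tensor power of degree $O(L\kappa)$, whose dimension is $d^{O(L\kappa)}$. Balancing the two costs gives the exponent $\sqrt{\kappa H\log d}$.

## 5 Lower Bound

Write $\bar H=H\wedge d$.

**Theorem 4.** Let $\Delta\le1/5$, $B=3H$ and $\kappa\ge10^4$. Suppose that
$$b=\big\lfloor10^{-5}\min\{\sqrt{\kappa\bar H},\bar H\}\big\rfloor\ge1.$$
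For every algorithm there is an MDP satisfying Assumptions 1 and 2, with deterministic rewards in $[0,1]$, on which with probability at least $1/2$
$$\mathrm{Regret}(K)\ge\Delta K\qquad\text{for all }K\le2^b/(8b^2).$$

**Proof sketch.** The actions are $2^b$ nearly orthogonal vectors $v_j$, and one of them, $v_z$, is optimal. The value of action $j$ contains a hidden term $2\Delta\langle v_j,v_z\rangle$. It is passed on to the next state, where only playing $z$ would collect it.

The process stops with probability about $1/L$ per step. The variance is therefore of order $\Delta^2$ times an *average* of $L$ squared inner products. For all but $2L$ candidates $z$, that average is $O(b/(Ld))$. In the exceptional cases the MDP pays the hidden term immediately, which creates no variance.

We thus need $\kappa\approx b/L$. Making the last step as rare as $2^{-b}$ takes $Lb\approx H$ steps. Together these give $b\approx\sqrt{\kappa H}$.

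**Corollary 5 (Phase transition).** Let $H\le d$, $\Delta\le1/5$ and $B=3H$, with $H$ above an absolute constant. Let $\mathfrak R$ be the infimum of the bounds on $\sup_K\mathrm{Regret}(K)$ that an algorithm can guarantee with probability $2/3$ under Assumptions 1 and 2. Then
$$\mathfrak R=\tilde O(d^2H)\ \text{ if }\kappa\le\tfrac1{64},\qquad \log(\mathfrak R/\Delta)=\tilde\Theta\big(\sqrt{\kappa H}\wedge H\big)\ \text{ if }\kappa\ge10^4.$$

*Proof.* Combine Theorems 1, 3 and 4. Use Theorem 3(i) if $\kappa\le10^{-10}H$ and Theorem 3(ii) otherwise. ∎

**Discussion.** The same construction shows what happens under other notions of variance.

**Proposition 6.** Let $\bar H$ exceed an absolute constant. In each case below, every algorithm incurs the stated expected regret, as $K\to\infty$, on some MDP satisfying Assumption 2 with $B=3H$.

(a) If $\Delta_{\min}\ge\Delta$ and $\mathrm{Var}^{\mathrm c}_{\max}\le\kappa\Delta^2/d$, where $\Delta\le1/5$ and $10^5\le\kappa\le\sqrt{\bar H}$, the regret is $\Delta\,2^{\Omega(\kappa)}$.

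(b) If $\Delta_{\min}\ge1/5$ and $\mathrm{Var}_{\max}$ is below any given positive number, the regret is $2^{\Omega(\bar H)}$.

(c) If $\mathrm{Var}^{\mathrm c}_{\max}\le2^{-c\bar H}$ for a suitable absolute $c>0$ and no gap is assumed, the regret is $2^{\Omega(\bar H)}$.

By (a) and Theorem 1, when $H$ and $d$ are polynomially related, the threshold for the variance of Chen et al. is also $\Delta^2/d$, up to a logarithmic factor.

## 6 Conclusion

Under linear realizability, a gap $\Delta$ compensates for conditional variance of order $\Delta^2/d$ and no more. For $H\le d$, the optimal regret jumps at this point from polynomial to exponential in $\sqrt H$.

Our results have several limits. They leave a constant-factor window around the threshold and a logarithmic factor in the exponent. For $H>d$ the threshold is unchanged, but the two exponents no longer match. Algorithm 2 enumerates a net and is not efficient. Finally, the lower bound uses exponentially many actions, as does that of Wang et al. (2021).

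## Appendix A. Notations and Technical Lemmas

Within an episode, let $\mathcal F_t$ be the history through the pair $x_t$, and let
$$\xi_t=r_t+V^*_{t+1}(s_{t+1})-Q^*(x_t).$$
Given $\mathcal F_t$, this has mean zero and variance $\mathrm{Var}^*(x_t)$, and $|\xi_t|\le H$. Telescoping gives
$$G_h-Q^*(x_h)=\sum_{t\ge h}\xi_t-\sum_{t>h}\Delta(x_t).\tag{1}$$
A phase is *valid* if $\underline Q\le Q^*\le\overline Q$.

**Lemma 1.** Let $Z_i\in[0,1]$ be adapted, with conditional means $m_i$, and let $a>0$. Each of the following holds for all $n$ with probability at least $1-e^{-a}$:
$$\sum_{i\le n}Z_i\le2\sum_{i\le n}m_i+a,\qquad \sum_{i\le n}m_i\le2\sum_{i\le n}Z_i+2a.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum(Z_i-2m_i)$ and $\exp\sum(m_i/2-Z_i)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 2.** Let $\Lambda_0=aI_D$ and $\Lambda_{i+1}=(1-\frac1{2D})\Lambda_i+2\Sigma_i$. Suppose $0\preceq\Sigma_i\preceq a'I$ and $\operatorname{tr}(\Lambda_i^{-1}\Sigma_i)\ge1$ for all $i<t$, where $a'\ge a>0$. Then $t\le3D\log(4Da'/a)$.

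*Proof.* For $M\succeq0$ we have $\det(I+M)\ge1+\operatorname{tr}M$. Therefore
$$\frac{\det\Lambda_{i+1}}{\det\Lambda_i}\ge\Big(1-\frac1{2D}\Big)^D\det\big(I+2\Lambda_i^{-1/2}\Sigma_i\Lambda_i^{-1/2}\big)\ge\frac32.$$
By induction $\Lambda_i\preceq4Da'I$. Hence $(3/2)^t\le(4Da'/a)^D$. ∎

**Lemma 3 (Labels).** Under Assumption 1, the following hold for each episode of a valid phase.

(a) Every unflagged pair that is played is optimal.

(b) $\mathbb E[(G_\tau-Q^*(x_\tau))^2\mid\tau\ge1]\le2\sigma^2$.

(c) $\mathbb E[\mathbf 1\{\tau=h\}(G_h-Q^*(x_h))^2\mid\mathcal F_h]\le\sigma^2$ for every $h$.

*Proof.* If $x$ is greedy and unflagged, then $V^*_h(s)\le\overline Q(x)<Q^*(x)+\Delta$. This proves (a).

By (a) and (1), $G_h-Q^*(x_h)=\sum_{t\ge h}\xi_t$ on $\{\tau=h\}$. Given $\mathcal F_h$, this sum has second moment at most $\mathrm{Var}^\to$. This proves (c).

For (b), let $\tau_0$ be the first flagged step, which is a stopping time. Condition on $\tau_0\le H$ and on $\mathcal F_{\tau_0}$. Define
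$$W^\pm_{\tau_0-1}=0,\qquad W_t^\pm=(W^\pm_{t-1}\pm\xi_t)\vee0.$$
Then $\mathbb E[(W_t^\pm)^2\mid\mathcal F_t]\le(W_{t-1}^\pm)^2+\mathrm{Var}^*(x_t)$, so $\mathbb E(W_H^\pm)^2\le\sigma^2$. On every trajectory, $W_H^\pm\ge\pm\sum_{t\ge h}\xi_t$ for all $h\ge\tau_0$. Hence $(G_\tau-Q^*(x_\tau))^2\le(W_H^+)^2+(W_H^-)^2$. ∎

**Lemma 4.** The following holds outside an event of probability $\delta/2$. If all phases are valid and at most $N_{\rm flag}$ episodes are flagged, then $\mathrm{Regret}(K)\le2H(N_{\rm flag}+\log(2/\delta))$ for all $K$.

*Proof.* In a valid phase the policy acts optimally before $\tau_0$. So $V_0^*-V_0^{\pi^k}$ is at most $H$ times the conditional probability that episode $k$ is flagged. Apply the second inequality of Lemma 1 to the flag indicators. ∎

## Appendix B. Proofs of the Upper Bounds

By Lemma 4, it suffices to bound the number of flagged episodes and to show that all phases are valid with probability $1-\delta/2$.

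### B.1 Proof of Theorem 1

**Number of phases.** Each update replaces $\Lambda$ by $(1-\frac1{2d})\Lambda+2\Sigma$, where
$$\Sigma=\frac1n\sum_i\frac{\phi(x^i)\phi(x^i)^\top}{w(x^i)^2}.$$
We have $\operatorname{tr}(\Lambda^{-1}\Sigma)=1$. Flagged pairs have $w\ge\Delta/2$, so $\Sigma\preceq4\Delta^{-2}I$. By Lemma 2, at most $T$ phases are completed. Thus $N_{\rm flag}\le n(T+1)=O(d^2\iota^2)$.

**Validity.** Since $F\ge0$, a phase is valid whenever $F(\theta^*)\le1$. This holds initially. Suppose it holds at the start of a phase in which flags have positive probability.

The $n$ flagged episodes are i.i.d. from the episode law conditioned on $\tau\ge1$. Put
$$Z_i=\frac{(Q^*(x^i)-y^i)^2}{4w(x^i)^2}.$$
Clipping ensures $Z_i\le1$ and cannot increase the error. Lemma 3(b) gives $\mathbb EZ_i\le2\sigma^2/\Delta^2\le1/(32d)$.

By the multiplicative Chernoff bound, $\sum_iZ_i\le n/(16d)$ except with probability $e^{-n/(96d)}\le\delta/(2T)$. In that case the updated value of $F(\theta^*)$ is at most
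$$1-\frac1{2d}+\frac8n\cdot\frac n{16d}=1.$$
A union bound over $T$ phases finishes the proof. The running time is clear from the description of the algorithm. ∎

### B.2 Proof of Theorem 2

Let $a=\log(2/\delta)\ge1$ and $\rho(u,v)=(|u-v|\wedge\Delta)^2$. Use phases with $n=1$, and store all pairs $x^i$ with their unclipped labels $y^i$. Let $\overline Q$ and $\underline Q$ be the pointwise supremum and infimum of
$$\mathcal C=\Big\{f\in\mathcal Q:\sum_i\rho(f(x^i),y^i)\le2a\Delta^2\Big\}.$$
Stop updating if $\mathcal C$ becomes empty.

**Number of phases.** We adapt the counting argument of Russo and Van Roy (2013). Distribute the stored pairs among $\lceil32a\rceil$ lists as they arrive.

For a new pair $x$, there are $f,f'\in\mathcal C$ with $|(f-f')(x)|>\Delta/2$. Over the earlier pairs, $\sum_i\rho(f(x^i),f'(x^i))\le8a\Delta^2$. So on some list this sum is at most $\Delta^2/4$, and the truncation in $\rho$ is inactive there. Append $x$ to that list.

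By the definition of $d_E$, each list has at most $d_E$ entries. Hence $N_{\rm flag}\le33ad_E$.

**Validity.** While $Q^*\in\mathcal C$, the variables $\rho(Q^*(x^i),y^i)/\Delta^2$ lie in $[0,1]$. By Lemma 3(b), their conditional means are at most $2\sigma^2/\Delta^2$. Apply Lemma 1, stopped when $Q^*$ first leaves $\mathcal C$. With probability $1-\delta/2$, their sum never exceeds
$$4\cdot33ad_E\sigma^2/\Delta^2+a\le2a.$$
On this event $Q^*$ never leaves $\mathcal C$. ∎

### B.3 Counting phases in a tensor power

Applying an ellipsoid argument to tensor powers is an idea from convex geometry; see Barvinok (2014).

Consider any algorithm that uses step 1 of Algorithm 2 and then shrinks $\Theta$. Let $U_i$ be the set of differences $\Theta-\Theta$ at the start of phase $i$. For a pair flagged in that phase, define
$$\omega(x)=\max_{u\in U_i}\langle\phi(x),u\rangle\ge\Delta-2\varepsilon\ge\Delta/2,\qquad\psi(x)=\phi(x)/\omega(x).$$
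Then $|\langle\psi(x),u\rangle|\le1$ on $U_i$, with equality for some $u$.

**Lemma 5.** Let $q\ge1$ be an integer and $D=\binom{d+q-1}q$. Suppose each completed phase $i$ has a distribution $\mu_i$ on its flagged pairs such that
$$\mathbb E_{x\sim\mu_i}\langle\psi(x),u\rangle^{2q}\le\frac1{4D}\qquad\text{for all }u\in U_{i+1}.\tag{2}$$
Then at most $T_q=\lceil3D\log(4D(4B/\Delta)^{2q})\rceil$ phases are completed.

*Proof.* Work in the $D$-dimensional space of symmetric $q$-tensors, where $\langle\psi^{\otimes q},u^{\otimes q}\rangle=\langle\psi,u\rangle^q$. Run the recursion of Lemma 2 with
$$\Lambda_0=(2B)^{-2q}I,\qquad\Sigma_i=\mathbb E_{\mu_i}\big[\psi^{\otimes q}(\psi^{\otimes q})^\top\big]\preceq(2/\Delta)^{2q}I.$$

We claim that $\|u^{\otimes q}\|_{\Lambda_i}\le1$ for all $u\in U_i$. This holds for $i=0$. For $u\in U_{i+1}\subseteq U_i$, induction and (2) give $\|u^{\otimes q}\|^2_{\Lambda_{i+1}}\le1-\frac1{2D}+\frac2{4D}=1$.

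Each flagged pair has some $u\in U_i$ with $\langle\psi,u\rangle=1$. By Cauchy–Schwarz, $\|\psi^{\otimes q}\|_{\Lambda_i^{-1}}\ge1$. Hence $\operatorname{tr}(\Lambda_i^{-1}\Sigma_i)\ge1$, and Lemma 2 applies. ∎

### B.4 Proof of Theorem 3(i)

Set
$$L=1+\Big\lceil\sqrt{H/(\kappa\log d)}\Big\rceil,\qquad\alpha=8\sigma\sqrt L,\qquad q=\lceil45000L\kappa\rceil.$$
With $D$ and $T_q$ as in Lemma 5, set
$$R=\lceil16LD\,4^{H/L}\rceil,\qquad a=(2R+2)\log|\mathcal N|+\log(2HT_q/\delta),$$
$$n_0=\lceil9La\rceil,\qquad n=Rn_0.$$

The hypotheses give $d\ge10^8$ and $L\kappa\le2\kappa+\sqrt{\kappa H}\le1.1\cdot10^{-5}d$. So $q\le d$ and $D\le(2ed/q)^q$. They also give $\varepsilon\le\sigma\le\alpha/2$.

Each removal from $X$ discards at least $n_0$ of at most $n$ visits. A phase therefore has at most $R$ removals, and its loop terminates.

**Validity.** Fix $\theta^\circ\in\mathcal N$ within $\varepsilon$ of $\theta^*$. A phase that starts with $\theta^\circ\in\Theta$ is valid. Condition on the start of such a phase, and fix a step $h$ and a set $Y$ of flagged pairs at that step. By Lemma 3(c) and Markov's inequality,
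$$\mathbb P\big(\tau=h,\ |G_h-\langle\phi(x_h),\theta^\circ\rangle|>\alpha\ \big|\ \mathcal F_h\big)\le\frac{4\sigma^2}{\alpha^2}=\frac1{16L}.$$
Apply Lemma 1 to the episodes of the phase, conditioning each on the past and on its own $\mathcal F_h$. With probability $1-e^{-a}$,
$$E_{\theta^\circ}(Y)\le\frac{N(Y)}{8L}+a.\tag{3}$$

Every set that the loop can examine is determined by $h$ and by at most $R+1$ pairs of net points. There are at most $H|\mathcal N|^{2R+2}$ such sets. So (3) holds for all of them except with probability $\delta/(2T_q)$.

When $N(Y)\ge n_0>8La$, inequality (3) gives $E_{\theta^\circ}(Y)<N(Y)/(4L)$. Thus $\theta^\circ$ is not deleted. We show next that at most $T_q$ phases are completed, so all phases are valid with probability $1-\delta/2$.

**Many visits remain.** We have $c_1=n$ and $c_{H+1}=0$, so the step $h$ chosen by the algorithm exists. Since $L\ge2$, it satisfies $c_h\ge n(1-1/L)^H\ge n4^{-H/L}$. Initially $N(X)\le c_h$, and $X$ carries $c_h-c_{h+1}\ge c_h/L$ labels.

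Suppose a set $Y$ is removed for the pair $\theta,\theta'$. Their predictions differ by more than $2\alpha$ on $Y$, so each label in $Y$ is more than $\alpha$ from one of them. The number of labels removed is therefore at most $E_\theta(Y)+E_{\theta'}(Y)<N(Y)/(2L)$.

The removed sets are disjoint, so together they carry at most $c_h/(2L)$ labels. When the loop ends,
$$N(X)\ge\frac{c_h}{2L}\ge\frac{Rn_0\,4^{-H/L}}{2L}\ge8Dn_0.$$

**Number of phases.** Let $\mu_i$ be the empirical distribution of the visits to the final $X$, and let $u\in U_{i+1}$. Since the loop has ended, $|\langle\phi,u\rangle|>2\alpha$ has $\mu_i$-probability at most $n_0/N(X)\le1/(8D)$. On that event $|\langle\psi,u\rangle|\le1$. Elsewhere,
$$\langle\psi,u\rangle^{2q}\le\Big(\frac{4\alpha}\Delta\Big)^{2q}=\Big(\frac{1024L\kappa}d\Big)^q\le\frac1D\Big(\frac{2048eL\kappa}q\Big)^q\le\frac1{8D}.$$
This proves (2), and Lemma 5 gives
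$$N_{\rm flag}\le Rn_0(T_q+1)\le D^3\,16^{H/L}\,\mathrm{poly}(d,H,\iota).$$
Finally, $H/L\le\sqrt{\kappa H\log d}$ and $\log D=O(L\kappa\log d)=O(\sqrt{\kappa H\log d}+\kappa\log d)$. ∎

### B.5 Proof of Theorem 3(ii)

Set
$$\zeta=\frac{\varepsilon}{2H^2},\qquad a=\log\frac{2HT_1|\mathcal N|}\delta,\qquad n=\lceil4aH^4\varepsilon^{-2}\zeta^{-H}\rceil.$$
Replace steps 2 and 3 of Algorithm 2 as follows. Take the first $h$ with $c_{h+1}\le\zeta c_h$, and let $I$ be the set of episodes flagged at step $h$. Keep $\theta$ if, for every $\theta'$ in the old $\Theta$,
$$\frac1{|I|}\sum_{i\in I}\operatorname{sgn}\big(\langle\phi(x_h^i),\theta-\theta'\rangle\big)\big(\langle\phi(x^i_h),\theta\rangle-G^i_h\big)\le3\varepsilon.\tag{4}$$
Stop updating if nothing is kept. Note that $|I|\ge c_h/2\ge\zeta^Hn/2\ge2aH^4/\varepsilon^2$.

**Validity.** Take $\theta=\theta^\circ$ in a valid phase. By (1), the left side of (4) splits into three parts.

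- The error of the net contributes at most $\varepsilon$.
- The gaps vanish unless $\tau>h$, which happens in at most $2\zeta|I|$ episodes. They contribute at most $2\zeta H^2=\varepsilon$.
- The signed sums of the $\xi_t$ are centered given $\mathcal F_h$ and bounded by $H^2$. Apply Hoeffding's lemma with parameter $\varepsilon/H^4$, then Ville's inequality. With probability $1-e^{-a}$, their total is at most $\varepsilon|I|/2+aH^4/\varepsilon\le\varepsilon|I|$.

A union bound over $h$, $\theta'$ and $T_1$ phases shows that $\theta^\circ$ is always kept, with probability $1-\delta/2$.

**Number of phases.** Let $\mu$ be the empirical distribution of $x_h$ over $I$. Let $u=\theta-\theta'$ for two survivors. Adding their inequalities (4) gives $\mathbb E_\mu|\langle\phi,u\rangle|\le6\varepsilon$. Therefore
$$\mathbb E_\mu\langle\psi,u\rangle^2\le\mathbb E_\mu|\langle\psi,u\rangle|\le\frac{12\varepsilon}\Delta\le\frac1{4d}.$$
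Lemma 5 with $q=1$ gives $N_{\rm flag}\le n(T_1+1)\le\mathrm{poly}(\iota)(dH^2/\Delta)^{O(H)}$. ∎

## Appendix C. Regret Lower Bound

Fix integers $1\le L\le b$ with $Lb\le\bar H/80000$. Put
$$m=2^b,\qquad d'=d-1\ge d/2,\qquad\beta=400b/d'.$$
Then $L\beta\le1/100$.

### C.1 A packing

**Lemma 6.** There are unit vectors $v_1,\dots,v_m\in\mathbb R^{d'}$ such that:

(a) $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$;

(b) for each set $I$ of at most $L$ indices, fewer than $2L$ indices $z$ have $\sum_{i\in I}\langle v_i,v_z\rangle^2>\beta$.

*Proof.* Draw independent $g_j\sim N(0,I/d')$ and put $v_j=g_j/\|g_j\|$. Let $W_I$ be the matrix with columns $g_i$, $i\in I$, and let $\Pi_I$ project onto their span. We use two standard facts.

- A $\chi^2_k$ variable exceeds $2k+3t$ with probability at most $e^{-t}$. The same bound holds for falling below $k-2\sqrt{kt}$ (Laurent and Massart, 2000).
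- A $d'\times L$ standard Gaussian matrix has operator norm above $\sqrt{d'}+\sqrt L+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

For disjoint $I,J$ of size $L$, the variable $d'\|\Pi_IW_J\|_F^2$ is $\chi^2_{L^2}$. So the bounds
$$\|g_j\|^2\ge\tfrac12,\qquad\|W_I\|_{\rm op}\le3,\qquad d'\|\Pi_IW_J\|_F^2\le2L^2+9Lb\le11Lb$$
hold for all $j,I,J$, except with probability at most $2^be^{-d'/16}+2^{Lb}e^{-d'/2}+4^{Lb}e^{-3Lb}<1$. On this event,
$$\sum_{i\in I,\,j\in J}\langle v_i,v_j\rangle^2\le4\cdot9\cdot11Lb/d'\le L\beta.\tag{5}$$

Since $m\ge2L$, any two distinct indices can be placed in such sets $I$ and $J$. This gives (a). For (b), enlarge $I$ to size $L$. If $L$ indices outside $I$ exceeded $\beta$, they would form a set $J$ violating (5). ∎

### C.2 The instances

Let $p=L/(L+1)\ge1/2$, $\lambda=2\Delta$ and $H_0=Lb$. Divide the steps $1,\dots,H_0$ into $b$ consecutive blocks of length $L$. For each $z\in\{1,\dots,m\}$ we define an MDP $M_z$ with actions $1,\dots,m$.

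**States.** There is an absorbing state $\perp$, at which every action pays $2\lambda$. The other states at step $h\le H_0$ are sequences $s=(j_1,\dots,j_{h-1})$ of distinct actions. Episodes start at the empty sequence, and we set $v_{j_0}=0$.

**Transitions and rewards.** An action that already occurs in $s$ pays $0$ and leads to $\perp$. For a new action $j=j_h$, put
$$r_0(s,j)=\lambda\big(1+\langle v_{j_{h-1}},v_j\rangle/p\big).$$
Call the action *exposed* if $h=H_0$ or if $\sum_t\langle v_{j_t},v_z\rangle^2>\beta$, where $t$ ranges over the steps $t\le h$ of the current block.

- An exposed action pays $r_0(s,j)+\lambda\langle v_j,v_z\rangle$ and leads to $\perp$.
- An unexposed action pays $r_0(s,j)$. It leads to $(s,j)$ with probability $p$ and to $\perp$ otherwise.

The action $z$ is always exposed, so no reachable sequence contains it. All rewards lie in $[0,2.2\lambda]\subseteq[0,1]$.

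**Lemma 7.** The MDPs $M_z$ satisfy Assumption 2 with $B=3H$ and a feature map independent of $z$. Moreover,
$$\Delta_{\min}\ge\Delta,\qquad\mathrm{Var}^\to\le\frac{9600\,b\Delta^2}{Ld},\qquad\mathrm{Var}^{\mathrm c}_{\max}\le\frac{3200\,b^2\Delta^2}{Ld}.$$

*Proof.* We show by backward induction that, for reachable $s\ne\perp$ and new $j$,
$$Q_h^*(s,j)=2\lambda(H-h)+r_0(s,j)+\lambda\langle v_j,v_z\rangle,\tag{6}$$
$$V_h^*(s)=2\lambda(H-h+1)+\lambda\langle v_{j_{h-1}},v_z\rangle/p.\tag{7}$$
For an exposed action, (6) holds by definition. For an unexposed action, it follows from (7) at step $h+1$ and from $V^*_{h+1}(\perp)=2\lambda(H-h)$.

For a new $j\ne z$, Lemma 6(a) gives
$$Q_h^*(s,z)-Q_h^*(s,j)=\lambda\Big(1-\langle v_j,v_z\rangle+\frac{\langle v_{j_{h-1}},v_z-v_j\rangle}p\Big)\ge\frac\lambda2=\Delta.$$
A repeated action loses at least $1.8\lambda$. So $z$ is optimal, which gives (7). At $\perp$ all actions are optimal. Hence $\Delta_{\min}\ge\Delta$.

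Let $Q_0(x)\in[0,H]$ be $Q^*(x)$ without the last term of (6). It does not depend on $z$. Take $\phi(x)=(Q_0(x)/(2H),\lambda v_j)$ for a new action at $s\ne\perp$, and $\phi(x)=(Q_0(x)/(2H),0)$ otherwise. Then $\theta^*=(2H,v_z)$ satisfies Assumption 2.

Only unexposed actions have positive variance. By (7), it equals
$$\frac{1-p}p\lambda^2\langle v_j,v_z\rangle^2=\frac{\lambda^2}L\langle v_j,v_z\rangle^2.$$
By the exposure rule, each block contributes at most $\lambda^2\beta/L\le3200\,b\Delta^2/(Ld)$ on every trajectory. Summing over the $b$ blocks bounds $\mathrm{Var}^{\mathrm c}_{\max}$.

A whole block is survived with probability at most $p^L\le1/2$. From any state, the expected number of contributing blocks is therefore at most $1+\sum_{t\ge0}2^{-t}=3$. This bounds $\mathrm{Var}^\to$. ∎

**Lemma 8.** For every algorithm there is a $z$ such that, with probability at least $1/2$ on $M_z$, $\mathrm{Regret}(K)\ge\Delta K$ for all $K\le K_0=\lfloor2^b/(8b^2)\rfloor$.

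*Proof.* Let $M_0$ be the MDP in which every new action is unexposed, except that at step $H_0$ it pays $r_0$ and leads to $\perp$. Couple the runs on $M_0$ and $M_z$ so that they agree until the first action that is exposed in $M_z$.

Draw $z$ uniformly and independently of the run on $M_0$. By Lemma 6(b), the actions of one episode exceed a block budget for at most $2Lb$ values of $z$. The episode reaches step $H_0$ outside $\perp$ with probability at most $p^{H_0-1}\le2^{1-b}$. So the probability of an exposure within $K_0$ episodes is at most
$$K_0(2Lb+2)2^{-b}\le4b^2K_02^{-b}\le1/2.$$

The same bound holds for some fixed $z$. Without an exposure, each of the first $K_0$ policies starts with an action other than $z$ and loses at least $\Delta$. ∎

### C.3 Final calculations

**Proof of Theorem 4.** Take $b$ as in the theorem and $L=\lceil9600b/\kappa\rceil$. Then $L\le b$, and
$$Lb\le b+9600b^2/\kappa\le(10^{-5}+9.6\cdot10^{-7})\bar H\le\bar H/80000.$$
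Lemma 7 gives $\mathrm{Var}^\to\le\kappa\Delta^2/d=\sigma^2$, and Lemma 8 gives the regret. ∎

**Proof of Proposition 6.**

(a) Apply Lemmas 7 and 8 with $L=b=\lfloor\kappa/3200\rfloor$.

(b) Take $\Delta=1/5$, $L=1$ and $b=\lfloor10^{-5}\bar H\rfloor$. Start at the empty sequence with probability $\eta$ and at $\perp$ otherwise. This multiplies $\mathrm{Var}_{\max}$ by $\eta$, which can be arbitrarily small.

A learner for the modified MDP can be run on $M_z$ by simulating the episodes that start at $\perp$. Expected regret is the expected sum of the gaps of the visited pairs, so the two learners have the same limit as $K\to\infty$. Lemma 8 applies.

(c) Use the packing for $L=1$ and $b=\lfloor10^{-5}\bar H\rfloor$, but run $H_0=2b$ blocks. At step $h$, replace $\lambda$ by $\lambda_h=2^{-1-(h\wedge b)}$. Use survival probability $p_h=1$ for $h<b$ and $p_h=1/2$ for $h\ge b$, and put
$$r_0(s,j)=\lambda_h\big(1+2\langle v_{j_{h-1}},v_j\rangle\big).$$
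Since $2p_h\lambda_{h+1}=\lambda_h$, the induction of Lemma 7 gives
$$Q_h^*(s,j)=\sum_{t>h}2\lambda_t+r_0(s,j)+\lambda_h\langle v_j,v_z\rangle,$$
$$V_h^*(s)=\sum_{t\ge h}2\lambda_t+2\lambda_h\langle v_{j_{h-1}},v_z\rangle.$$
So $Q^*$ is linear as before, and every action other than $z$ loses at least $\lambda_1/2=1/8$ at the first step.

Only the steps $b,\dots,2b-1$ have positive variance, each at most $4^{-b}$. Thus $\mathrm{Var}^{\mathrm c}_{\max}\le b4^{-b}$. As in Lemma 8, each episode has an exposure with probability at most $(4b+1)2^{-b}$. The expected regret is therefore $2^{\Omega(b)}$. ∎
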